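\documentclass{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage[colorlinks,linkcolor={blue},citecolor={blue},urlcolor={red}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\WW}{{\mathbb W}}
\newcommand{\F}{{\mathscr F}}
\newcommand{\D}{{\mathscr D}}
\newcommand{\calL}{{\mathscr L}}
\newcommand{\one}{{\bf 1}}
\newcommand{\e}{\varepsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\begin{document}

\title{On the smoothness needed for It\^o equations in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Stochastic differential equations in Banach spaces, martingale type, local time, non-existence, non-uniqueness, path-by-path uniqueness}
\subjclass[2020]{Primary: 60H10, Secondary: 46B09, 60J55, 60L20}

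\begin{abstract}
Let $W$ be a real Brownian motion and let $1<\alpha\le2$. For the equations
$dU=b(U)\,dt+f(U)\,dW$ with $b$ bounded and Lipschitz and $f$ of class $C_b^\alpha$,
we show that three statements are equivalent:
\begin{enumerate}
\item In every Banach space, each such equation has exactly one solution whose paths are locally H\"older continuous of all orders below $\frac12$.
\item In $c_0$, each such equation has a continuous solution.
\item $\alpha\ge\frac74$.
\end{enumerate}
For Brownian motion in $\R^d$ with $d\ge2$ the threshold is $2$. For real Brownian motion and infinite-dimensional $L^p$, $1<p<2$, existence, uniqueness and almost Lipschitz dependence on the initial value over short times hold for all such equations if and only if $\alpha\ge\frac14+\frac3{2p}$. For real Brownian motion and $\R^N$, $N\ge4$, the number $\frac74$ is also the exact threshold for path-by-path uniqueness outside one null set that serves all coefficients at once.
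\end{abstract}

\maketitle

For a real Banach space $X$ and $1<\alpha\le2$, let $C_b^\alpha(X)$ be the space of bounded Fr\'echet differentiable maps $X\to X$ whose derivative is bounded and H\"older continuous with exponent $\theta:=\alpha-1$. Thus $\alpha=2$ stands for a Lipschitz derivative. Call $(b,f)$ \emph{$\alpha$-admissible} if $b:X\to X$ is bounded and Lipschitz and $f=(f_1,\dots,f_d)$ with $f_i\in C_b^\alpha(X)$. We study
\begin{equation}\label{sde}
dU_t=b(U_t)\,dt+f(U_t)\,dW_t,\qquad U_0=x,
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$ for a filtration $(\F_t)$ satisfying the usual conditions.

A \emph{continuous solution} is a strongly measurable adapted process with continuous paths which satisfies \eqref{sde}, in the scalar It\^o sense, after any $x^*\in X^*$ has been applied. A \emph{solution} is a continuous solution whose paths are locally H\"older continuous of every order below $\frac12$. The equation is \emph{well posed} if on every filtered probability space carrying $W$ there is exactly one solution $U^x$ for each $x\in X$, and if for each $\beta<1$ there are $T,C>0$ such that
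\begin{equation}\label{stable}
\E\|U_t^x-U_t^y\|\le C\|x-y\|^\beta,\qquad t\le T,\quad \|x-y\|\le1.
\end{equation}

Van Neerven and Veraar \cite{NV} showed that outside Hilbert spaces Lipschitz maps need not preserve stochastic integrability. Our main result gives the exact amount of smoothness that makes \eqref{sde} well posed whatever the geometry of $X$.

\begin{theorem}\label{thm:main}
Let $1<\alpha\le2$. Put $\alpha_1=\frac74$, and $\alpha_d=2$ for $d\ge2$. Then the statements below are equivalent.
\begin{enumerate}
\item[(i)] In every Banach space, \eqref{sde} is well posed for all $\alpha$-admissible $(b,f)$.
\item[(ii)] For $X=c_0$, all $\alpha$-admissible $(b,f)$ and all $x$, equation \eqref{sde} has a continuous solution on some filtered probability space.
\item[(iii)] For $X=c_0$, all $\alpha$-admissible $(b,f)$ and all $x$, any two solutions of \eqref{sde} have the same law.
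\item[(iv)] $\alpha\ge\alpha_d$.
\end{enumerate}
\end{theorem}

The classical condition for $d=1$, due to Doss \cite{Do} and Sussmann \cite{Su}, asks for two derivatives. The exponent $\frac74=1+\frac32\cdot\frac12$ comes from the dimension $\frac32$ of the Brownian graph and the loss $n^{1/2}$ that a random sum of $n$ vectors can suffer in a general Banach space. The proof uses five lemmas, stated so that they also serve for the later theorems.

We write $\|\xi\|_m$ for the $L^m(\Omega)$-norm and $\|\xi\|_{m|s}=\E(\|\xi\|^m|\F_s)^{1/m}$. Let $\D_k$ be the set of intervals $[i2^{-k},(i+1)2^{-k}]$, where $i,k\in\N=\{0,1,\dots\}$. For a dyadic interval $I=[s,t]$ with halves $I^-,I^+$ put $U_I=U_t-U_s$ and $\WW_I^{ij}=\int_I(W_r^i-W_s^i)\,dW_r^j$. Define $g(x)\WW=\sum_{i,j}Df_j(x)f_i(x)\WW^{ij}$ and
\[
\Gamma_I=\Gamma_I(U):=U_I-b(U_s)|I|-f(U_s)W_I-g(U_s)\WW_I.
\]
The \emph{Milstein approximation of level $n$} is the process on $2^{-n}\N$ determined by its initial value and by $\Gamma_I=0$ for $I\in\D_n$. In Lemmas \ref{lem:apriori} and \ref{lem:stab} initial values may be $\F_0$-measurable, so these lemmas also apply after a time shift.

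\begin{lemma}\label{lem:apriori}
Let $X$ be any Banach space, let $(b,f)$ be $\alpha$-admissible and let $2\le m<\infty$. If $U$ is a solution, then for all dyadic $I=[s,t]$,
\[
\|\Gamma_I\|_{m|s}\lesssim|I|^{1+\theta/2},\qquad
\|U_I-f(U_s)W_I\|_{m|s}\lesssim|I|,\qquad
\|U_I\|_{m|s}\lesssim|I|^{1/2}.
\]
The same holds for the Milstein approximation of level $n$ if $|I|\ge2^{-n}$. The constants depend only on $m,d,\theta$ and the norms of $b$ and $f$.
\end{lemma}

\begin{proof}
It suffices to prove the first estimate, for $I\subseteq[0,1]$. Let $u$ be the midpoint of $I$ and $h=|I|=2^{-k}$. From $\WW_I=\WW_{I^-}+\WW_{I^+}+W_{I^-}\otimes W_{I^+}$ we get
\begin{equation}\label{chen}
\begin{aligned}
\Gamma_I={}&\Gamma_{I^-}+\Gamma_{I^+}+(b(U_u)-b(U_s))|I^+|+(g(U_u)-g(U_s))\WW_{I^+}\\
&+\big(f(U_u)-f(U_s)-Df(U_s)f(U_s)W_{I^-}\big)W_{I^+}.
\end{aligned}
\end{equation}
For a family $\Lambda=(\Lambda_I)$ with $\Lambda_{[s,t]}$ being $\F_t$-measurable, let $[\Lambda]_k$ be $2^k$ times the largest essential supremum of $\|\Lambda_I\|_{m|s}$ over $I=[s,t]\in\D_k$ in $[0,1]$.

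The variable $R=U_{I^-}-f(U_s)W_{I^-}$ satisfies $\|R\|_{m|s}\lesssim h[\Gamma]_{k+1}+h$. The last bracket in \eqref{chen} has norm $\lesssim\|R\|+|W_{I^-}|^{1+\theta}$. The increments of $b$ and $g$ have norm $\lesssim\|U_{I^-}\|^\theta\le h^{\theta/2}(1+h^{-1/2}\|U_{I^-}\|)$. Hence
\[
[\Gamma]_k\le(1+C2^{-k/2})[\Gamma]_{k+1}+C2^{-k\theta/2},
\]
and therefore
\begin{equation}\label{rec}
[\Gamma]_k\lesssim[\Gamma]_n+2^{-k\theta/2},\qquad k\le n.
\end{equation}
This settles the case of Milstein approximations.

Now let $U$ be a solution. Choose $\lambda<\frac12$ with $\e:=\lambda(1+\theta)-\frac12>0$. Stop $U$, $W$ and the clock at the first time that the running $\lambda$-H\"older seminorm of $U$ exceeds $N$. Then \eqref{chen} and \eqref{rec} hold for the stopped objects, with constants independent of $N$. If we show that $[\Gamma]_n\to0$ for each $N$, the lemma follows from \eqref{rec} and Fatou's lemma. From here on constants may depend on $N$.

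Write \eqref{chen} as $\Gamma=\calL\Gamma+\Theta$, where
\[
(\calL\Lambda)_I=\Lambda_{I^-}+\Lambda_{I^+}+(Df(U_s)\Lambda_{I^-})W_{I^+}.
\]
Since $\|f(U_u)-f(U_s)-Df(U_s)U_{I^-}\|\lesssim h^{\lambda(1+\theta)}$ and $\e<\lambda\theta$, we have $[\Theta]_k\lesssim2^{-k\e}$. Define a weaker seminorm $[\Lambda]_k^w$ by replacing $\|\Lambda_I\|_{m|s}$ with $\|\lb\Lambda_I,\xi\rb\|_{2|s}$ and taking the supremum over all strongly $\F_s$-measurable $\xi$ in the unit ball of $X^*$. Both seminorms satisfy $[\calL\Lambda]_k\le(1+C2^{-k/2})[\Lambda]_{k+1}$; for the weak one, move $Df_j(U_s)$ to the functional.

By approximation, the scalar equation on $I$ holds for such random $\xi$. So $\lb\Gamma_I,\xi\rb$ is a drift term of size $O(h^{1+\lambda})$ plus stochastic integrals over $r\in I$ with integrands
\[
\big\lb U_r-U_s-f(U_s)(W_r-W_s),Df_j(U_s)^*\xi\big\rb+O(h^{\lambda(1+\theta)}).
\]
By the scalar equation again, the first term has conditional $L^2$-norm $O(h^{1/2+\lambda})$. Thus $[\Gamma]_k^w\lesssim2^{-k\e}$. In the identity $\Gamma=\sum_{j<n}\calL^j\Theta+\calL^n\Gamma$ the last term therefore tends to $0$ in $[\cdot]_k^w$, while $[\calL^j\Theta]_k\lesssim2^{-(k+j)\e}$. It follows that $\Gamma=\sum_j\calL^j\Theta$ and $[\Gamma]_k\lesssim2^{-k\e}$.
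\end{proof}

Recall that $X$ has \emph{martingale type} $p\in[1,2]$ if $\E\|\sum d_i\|^p\le C\sum\E\|d_i\|^p$ for all finite martingale difference sequences in $X$. Then also $\|\sum d_i\|_2\lesssim(\sum\|d_i\|_2^p)^{1/p}$, by \cite[Proposition 3.5.27]{HNVW} and Minkowski's inequality. Every Banach space has martingale type $1$. We put $\kappa=\frac1p-\frac12$.

\begin{lemma}\label{lem:RK}
Let $d=1$ and let $X$ have martingale type $p\in[1,2)$. Let $J=[u,u+\delta]$ and $0<\e\le\sqrt\delta$. Suppose that $a_j\in X$ $(j\in\Z)$ and $\xi\ge0$ are $\F_u$-measurable and that $\|a_j\|\le\xi(1+|j\e-W_u|/\sqrt\delta)^2$. Then
\begin{equation}\label{block}
A=\sum_ja_j\int_J\one_{[j\e,(j+1)\e)}(W_r)\,dW_r
\end{equation}
has conditional mean $0$ given $\F_u$, and $\|A\|_{2|u}\lesssim\xi\,\delta^{1/2}(\sqrt\delta/\e)^\kappa$.
\end{lemma}

\begin{proof}
After conditioning and scaling we have $W_0=0$ and $\e\le1$, and must show that $N_t=\int_0^ta(W_r)\,dW_r$ satisfies $\|N_1\|_2\lesssim\e^{-\kappa}$. Here $a$ is a deterministic step function of mesh $\e$ with $\|a(w)\|\lesssim(1+|w|)^2$.

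Split $a$ into its restrictions to intervals $[i,i+1)$. By symmetry we consider $i\ge0$. The level $i$ is reached before time $1$ with probability at most $2e^{-i^2/2}$. By the strong Markov property it suffices to prove $\sup_{t\le1}\|N_t\|_2\lesssim\e^{-\kappa}$ when $a$ is supported in $[0,1)$ and bounded by $1$. Say $a=a_j$ on $[x_{j-1},x_j)$. There are at most $3/\e$ of these intervals, each of length at most $\e$.

Let $L_t^x$ be the local time of $W$ and $\tau_k=\inf\{t:L_t^0>k\}$. Tanaka's formula gives
\[
N_{\tau_1}=\tfrac12\sum_ja_j\big(L_{\tau_1}^{x_j}-L_{\tau_1}^{x_{j-1}}\big).
\]
By the Ray--Knight theorem \cite[Theorem XI.2.3]{RY}, $(L_{\tau_1}^x)_{x\ge0}$ is a squared Bessel process of dimension $0$ started at $1$. It is thus a martingale in $x$, with $\E|L_{\tau_1}^y-L_{\tau_1}^x|^2=4|y-x|$. Martingale type now gives $\|N_{\tau_1}\|_2\lesssim\e^{-1/p}\e^{1/2}=\e^{-\kappa}$.

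The martingale $(N_{t\wedge\tau_1})$ is finite-dimensional and $L^2$-bounded, because $\E\int_0^1L_{\tau_1}^x\,dx=1$. So $\|N_{t\wedge\tau_1}\|_2\le\|N_{\tau_1}\|_2$. Restarting at the times $\tau_k$, for $t\le1$ we find
\[
\|N_t\|_2\le\sum_{k\ge0}\Pb(\tau_k<1)^{1/2}\|N_{\tau_1}\|_2\lesssim\e^{-\kappa},
\]
since $L_1^0$ has the law of $|W_1|$.
\end{proof}

If $J$ is dyadic and $\e=\delta$, we call \eqref{block} a \emph{block on $J$ of size $\xi$}. Fix $I\in\D_l$ and $n\ge l$. Suppose that for $l\le k\le n$ and each $J\in\D_k$ contained in $I$ we are given a block $A_J$ whose size has $L^2$-norm at most $\beta_k$. Blocks of one level are martingale differences, so Lemma \ref{lem:RK} gives
\begin{equation}\label{onelevel}
\Big\|\sum_{J\in\D_k,\,J\subseteq I}A_J\Big\|_2\lesssim|I|^{1/p}\,2^{3k\kappa/2}\beta_k.
\end{equation}
What we need is the following estimate for all levels together:
\begin{equation}\label{alllevels}
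\Big\|\sum_JA_J\Big\|_2\lesssim|I|^{1/p}\Big(\sum_{k=l}^n(2^{k\theta}\beta_k)^p\Big)^{1/p}.
\end{equation}
For $p=1$ and $\theta=\frac34$ it holds in every Banach space, by \eqref{onelevel} and the triangle inequality.

\begin{lemma}\label{lem:stab}
Let $(b,f)$ be $\alpha$-admissible, and assume one of the following.
\begin{enumerate}
\item[(a)] $d=1$, $X$ has martingale type $p\in[1,2)$, $\kappa<\theta<\frac1p$, and \eqref{alllevels} holds for all families of blocks.
\item[(b)] $\theta=1$.
\end{enumerate}
There are $\eta\in(0,\frac12]$, $C$ and $n_0$ with this property: if $n\ge n_0$ and each of $U,V$ is a solution or a Milstein approximation of level at least $n$, then
\begin{equation}\label{gron}
\|U_t-V_t\|_2\le C\,2^{Cnt}\big(\|U_0-V_0\|_2+2^{-\eta n}\big),\qquad t\in2^{-n}\N.
\end{equation}
Moreover \eqref{sde} is well posed, and at dyadic times its solution is the $L^2$-limit of the Milstein approximations.
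\end{lemma}

\begin{proof}
Write $Z=U-V$. We may assume $\|Z_0\|_2<\infty$. Let $c>0$ be a small constant, and choose $\tau=2^{-l}$ with $c/2<n\tau\le c$. For large $n$ we have $l\le n$. Fix $I_0=[s_0,s_0+\tau]\in\D_l$, and let $S$ be the maximum of $\|Z_t\|_2$ over $t\in I_0\cap2^{-n}\N$. It is finite by Lemma \ref{lem:apriori}. We shall prove
\begin{equation}\label{window}
S\le2\|Z_{s_0}\|_2+C2^{-\eta n},
\end{equation}
which gives \eqref{gron} by iteration. Below, $I$ and $J$ are dyadic subintervals of $I_0$ of length at least $2^{-n}$. We use the inequality
\begin{equation}\label{four}
\|f(x)-f(y)-f(x')+f(y')\|\lesssim\|x-y-x'+y'\|+\|x'-y'\|\,\|x-x'\|^\theta.
\end{equation}
To obtain it, first replace $y$ by $x-(x'-y')$ and then integrate $Df$ along two parallel segments.

\emph{Case} (a). For $J=[u,u+\delta]$ let $[w]_J=\delta\lfloor w/\delta\rfloor$, and put
\begin{gather*}
Y_u(w)=f(U_u+f(U_u)w)-f(V_u+f(V_u)w),\\
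B_J=\int_JY_u([W_r]_J-W_u)\,dW_r,\qquad R_J=Z_J-Y_u(0)W_J.
\end{gather*}
Let $\mu=\min\{\frac1p,\frac{1+\theta}2\}$, so that $\mu>\theta$, and let $\rho=\max_I(\tau/|I|)^\mu\|R_I\|_2$. For $I=[s,t]$ we estimate the three terms of
\begin{equation}\label{three}
R_I=\big(B_I-Y_s(0)W_I\big)+\Big(\sum_{J\in\D_n,\,J\subseteq I}B_J-B_I\Big)+\Big(Z_I-\sum_{J\in\D_n,\,J\subseteq I}B_J\Big).
\end{equation}

For the first term, \eqref{four} gives
\[
\|Y_s(w)-Y_s(w')\|\lesssim\|Z_s\|\big(|w-w'|+(1+|w'|)|w-w'|^\theta\big).
\]
In $Y_s([W_r]_I-W_s)-Y_s(0)$ we telescope over the roundings of $W_r$ to the lattices of mesh $\e=|I|,2|I|,4|I|,\dots$, up to the last $\e\le|I|^{1/2}$. Each difference, including the final one with $Y_s(0)$, is an integrand as in Lemma \ref{lem:RK} with $\xi\lesssim\e^\theta\|Z_s\|$. As $\theta>\kappa$, the first term has $L^2$-norm
\[
\lesssim S\sum_\e\e^\theta|I|^{1/2}(|I|^{1/2}/\e)^\kappa\lesssim S|I|^{(1+\theta)/2}.
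\]

The second term is a sum of differences $B_{K^-}+B_{K^+}-B_K$ over dyadic $K\subseteq I$. Let $K$ have left endpoint $v$, and let $J=[u,u+\delta]$ be one of its halves. The part of the difference that comes from $J$ is a block with coefficients
\[
a_j=Y_u(w)-Y_v(w'),\qquad w=j\delta-W_u,\quad w'=w+W_u-W_v+e,
\]
where $e\in\{0,-\delta\}$ depends on the parity of $j$. Put $R=Z_u-Z_v-Y_v(0)(W_u-W_v)$, which is $0$ or $R_{K^-}$, and
\[
\omega=1+\frac{|w|}{\sqrt\delta},\qquad
\zeta=1+\frac{|W_u-W_v|}{\sqrt\delta}+\frac{\|U_u-U_v-f(U_v)(W_u-W_v)\|}\delta.
\]
By Lemma \ref{lem:apriori}, $\|\zeta\|_{4|v}\lesssim1$. Take $x=U_u+f(U_u)w$ and $x'=U_v+f(U_v)w'$, and define $y,y'$ in the same way from $V$. Then
\begin{gather*}
\|x-x'\|\lesssim\delta\zeta\omega,\qquad\|x'-y'\|\lesssim\zeta\omega\|Z_v\|,\\
x-y-x'+y'=R+(Y_u(0)-Y_v(0))w-Y_v(0)e.
\end{gather*}
By \eqref{four} we have $\|Y_u(0)-Y_v(0)\|\lesssim\|R\|+\delta^{\theta/2}\zeta\|Z_v\|$. A second use of \eqref{four} gives
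\[
\|a_j\|\lesssim\omega^2\big(\|R\|+\delta^\theta\zeta^2\|Z_v\|\big).
\]
So \eqref{alllevels} applies with $\beta_k\lesssim\rho(2^{-k}/\tau)^\mu+2^{-k\theta}S$. Since $\mu>\theta$, the second term of \eqref{three} has $L^2$-norm $\lesssim|I|^{1/p}(\tau^{-\theta}\rho+n^{1/p}S)$.

For the third term let $J=[u,u+h]\in\D_n$. Then
\begin{multline*}
U_J-\int_Jf\big(U_u+f(U_u)([W_r]_J-W_u)\big)\,dW_r\\
=b(U_u)h+\Gamma_J+g(U_u)\int_J(W_r-[W_r]_J)\,dW_r-A_J'.
\end{multline*}
Here $A'_J$ is the block with coefficients $f(U_u+f(U_u)w)-f(U_u)-g(U_u)w$, whose size is $\lesssim h^{(1+\theta)/2}$. Subtract the same identity for $V$ and sum over $J$. Lemma \ref{lem:apriori} and \eqref{alllevels} bound the $L^2$-norm of the result by a multiple of
\[
|I|S+|I|h^{\theta/2}+|I|h^{1/2}+|I|^{1/p}h^{(1-\theta)/2}.
\]

With $\eta=\frac12\min\{\theta,1-\theta\}$ the three estimates combine to
\[
\rho\lesssim\big(\tau^{1/2}+(n\tau)^{1/p}\big)S+\tau^{1/p-\theta}\rho+2^{-\eta n}.
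\]
Every grid point of $I_0$ is reached from $s_0$ through dyadic intervals of distinct lengths. Hence $S\le\|Z_{s_0}\|_2+C(\tau^{1/2}S+\rho)$. For small $c$, these two inequalities give \eqref{window}.

\emph{Case} (b). Now $g$ is Lipschitz. Let $e_k=2^k\max\|\Gamma_I(U)-\Gamma_I(V)\|_2$, the maximum being over $I\in\D_k$ in $I_0$. For such $I$ we have $\|Z_I\|_2\lesssim|I|^{1/2}S+|I|e_k$. Subtract \eqref{chen} for $V$ from \eqref{chen} for $U$, and use \eqref{four} and Lemma \ref{lem:apriori} on the last bracket. This gives
\[
e_k\le(1+C2^{-k/2})e_{k+1}+CS.
\]
As $e_n\lesssim2^{-n/2}$, we obtain $e_k\lesssim nS+2^{-n/2}$. Thus $S\le\|Z_{s_0}\|_2+C(\tau^{1/2}+n\tau)S+C2^{-n/2}$, and \eqref{window} follows with $\eta=\frac12$.

\emph{Well-posedness.} Fix a dyadic $T>0$ with $CT\le\eta/2$, where $C$ is the constant in \eqref{gron}. Let $U^i,V^i$ be solutions, or Milstein approximations of levels tending to infinity, all starting at $x$. Suppose that $\|U_s^i-V_s^i\|_2\to0$ for some dyadic $s$. After a time shift, \eqref{gron} gives $\limsup_i\|U_t^i-V_t^i\|_2\le C2^{-\eta n/2}$ for dyadic $t\in[s,s+T]$ and all large $n$. By induction, $\|U_t^i-V_t^i\|_2\to0$ for every dyadic $t$. So the Milstein approximations converge at dyadic times, and every solution equals their limit $U$.

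By Fatou's lemma $U$ inherits the moment bounds of Lemma \ref{lem:apriori}. Kolmogorov's criterion extends it to an adapted process with the required H\"older regularity. Apply $x^*$ to the definition of $\Gamma_I$ and sum over $I\in\D_n$ in $[0,t]$. The sum of the $\Gamma_I$ tends to $0$, and so does the sum of the orthogonal terms containing $\WW_I$. The remaining sums converge to the scalar integrals. Hence $U$ is a solution.

Finally, choose $n\ge n_0$ with $2^{-\eta n}$ comparable to $\|x-y\|$. Rounding $t$ to the grid costs $O(2^{-n/2})$, so \eqref{gron} gives $\|U_t^x-U_t^y\|_2\lesssim\|x-y\|^{1-Ct/\eta}$. This proves \eqref{stable}.
\end{proof}

We turn to the counterexamples. If $d=1$, put $\pi(t,w)=(t,w)$ and $D=\frac32$. If $d\ge2$, put $\pi(t,w)=(w^1,w^2)$ and $D=2$. Choose $\varphi\in C_c^\infty(\R^2)$ with $\sum_{q\in\Z^2}\varphi(\cdot-q)^2=1$. For $k\ge1$ let $Q_k$ be the set of $q\in\Z^2$ for which $\varphi(2^k\cdot-q)$ does not vanish identically on $[-1,1]^2$. Then $\#Q_k\lesssim4^k$. Let $\chi_k$ be a rescaled copy of a fixed smooth bump function, supported in $(\frac1{k+1},\frac1k)$ and equal to $1$ on the middle third of that interval. Define $\varphi_k:\R^{1+d}\to\R^{Q_k}$ by
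\[
\varphi_k(t,w)=\big(\chi_k(t)\,\varphi(2^k\pi(t,w)-q)\big)_{q\in Q_k}.
\]
At each point only boundedly many coordinates are active. So the derivatives of $\varphi_k$ of order $i=0,1,2$ are $O(2^{ki})$ in the $\ell^1$-norm. Put
\[
M_t^k=\int_0^t\varphi_k(s,W_s)\,dW_s^1,\qquad c_k=k^{-2}2^{-k\alpha},\qquad G_k=2^kc_kM_{1/k}^k.
\]
We write $|\cdot|_r$ for the $\ell^r$-norm on $\R^{Q_k}$.

\begin{lemma}\label{lem:gain}
Let $1\le r<2$ and $1<\alpha<1+D(\frac1r-\frac12)$. There is $\nu>0$ such that almost surely $|G_k|_r\ge2^{\nu k}$ for all large $k$.
\end{lemma}

\begin{proof}
From any starting point, the expected time that $\pi(t,W_t)$ spends in a given square of side $\delta\approx2^{-k}$ during a unit of time is $\lesssim k2^{-kD}$. Indeed, it is at most a multiple of $\int_0^\delta\delta s^{-1/2}\,ds$ if $d=1$, and of $\int_0^1\min\{1,\delta^2/s\}\,ds$ if $d\ge2$. By the Markov property the $m$-th moment of this time is at most $m!(Ck2^{-kD})^m$. Apply the Burkholder--Davis--Gundy inequality to each coordinate of $M^k$, and sum the $2m$-th moments with $m$ large. For every $\e>0$ this shows that $\mu_k=\sup_t|M_t^k|_\infty$ satisfies $\|\mu_k\|_2\lesssim2^{-k(D/2-\e)}$.

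By It\^o's formula,
\[
|M_{1/k}^k|_2^2=\int|\varphi_k(s,W_s)|_2^2\,ds+2\int\lb M_s^k,\varphi_k(s,W_s)\rb\,dW_s^1.
\]
Almost surely the first integral is at least $\frac1{3k(k+1)}$ for large $k$. The second has $L^2$-norm $\lesssim\|\mu_k\|_2$. By the Borel--Cantelli lemma, $|M_{1/k}^k|_2^2\ge k^{-3}$ and $\mu_k\le2^{-k(D/2-2\e)}$ for all large $k$. Now use $|M|_2^2\le|M|_\infty^{2-r}|M|_r^r$ and take $\e$ small.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $E_k,F_k$ $(k\ge1)$ be separable Banach spaces, with bilinear maps $\otimes:\R^{Q_k}\times F_k\to E_k$ such that $\|c\otimes y\|\le|c|_1\|y\|$. Let $\Psi_k:E_k\to F_{k-1}$ $(k\ge2)$ have uniformly bounded $C_b^\alpha$-norms. Let $X$ be the direct sum of $\R^{1+d}$ and the $c_0$-sum or $\ell^p$-sum of the $E_k$.

There is an $\alpha$-admissible pair $(b,f)$ on $X$ whose continuous solutions starting at $0$ are exactly the processes $(t,W_t,(c_kM_t^k\otimes y_k)_{k\ge1})$, where $y_k\in F_k$ is $\F_{1/(k+1)}$-measurable and
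\begin{equation}\label{back}
y_{k-1}=\Psi_k(G_k\otimes y_k),\qquad k\ge2.
\end{equation}
All these processes are solutions.
\end{lemma}

\begin{proof}
Write the points of $X$ as $(t,w,z)$, and let $e_i$ be the unit vectors of $\R^d$. Put $b=(1,0,0)$, $f_i=(0,e_i,0)$ for $i\ge2$, and
\[
f_1(t,w,z)=\Big(0,e_1,\big(c_k\varphi_k(t,w)\otimes\Psi_{k+1}(2^{k+1}z_{k+1})\big)_{k\ge1}\Big).
\]
The $k$-th component has $C_b^\alpha$-norm $\lesssim c_k2^{k\alpha}=k^{-2}$, so $(b,f)$ is $\alpha$-admissible. In a continuous solution, $z_k$ moves only during $(\frac1{k+1},\frac1k)$, and $z_{k+1}$ is constant during that time. This gives the stated form, with $y_k=\Psi_{k+1}(2^{k+1}z_{k+1}(\frac1{k+1}))$.

Conversely, let $(y_k)$ satisfy \eqref{back}. The $y_k$ are uniformly bounded, and $|c|_1\lesssim2^k|c|_2$ on $\R^{Q_k}$. By the Burkholder--Davis--Gundy inequality in $\ell^2$, the increment of $c_kM^k\otimes y_k$ over $[s,t]$ has $L^m$-norm $\lesssim c_k2^k|t-s|^{1/2}$, for every $m$. This is summable in $k$. So the process takes values in $X$, has the required H\"older regularity, and solves the equation.
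\end{proof}

Fix a smooth function $H:\R\to\R$ with $H=0$ on $(-\infty,0]$ and $H=1$ on $[\frac12,\infty)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (iv). We apply Lemma \ref{lem:stab}, in case (a) with $p=1$ and $\theta=\frac34$ if $d=1$, and in case (b) if $d\ge2$. This gives (i) and (ii). It also gives (iii), since the Milstein approximations are fixed functionals of $W$.

Now let $\alpha<\alpha_d$, and take $\nu$ from Lemma \ref{lem:gain} with $r=1$. We use Lemma \ref{lem:rec} with the $c_0$-sum and with
\[
E_k=\ell^\infty(\{-1,1\}^{Q_k};F_k),\qquad(c\otimes y)(\sigma)=\lb\sigma,c\rb y.
\]
Then $\|c\otimes y\|=|c|_1\|y\|$. In both constructions below, $X$ is isomorphic to $c_0$. Let $\operatorname{Th}$ denote the coordinatewise action of $\tanh$. On $c_0$ and on all $\ell^\infty_N$ it is of class $C_b^2$ with uniform bounds, and $\|\operatorname{Th}z\|\ge\frac12\min\{\|z\|,1\}$.

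\emph{Failure of} (ii). For $j\ge k$ let $\Lambda_{k,j}=\prod_{i=k+1}^j\{-1,1\}^{Q_i}$, which is a single point if $j=k$. Let $F_k$ be the $c_0$-space over the disjoint union of the sets $\Lambda_{k,j}$, $j\ge k$. Then $F_{k-1}=\R\oplus_\infty E_k$, and we put $\Psi_k(z)=(1,\operatorname{Th}z)$.

Suppose that \eqref{back} holds. Almost surely there is $K$ such that $|G_k|_1\ge2$ for $k>K$. The restriction of $y_j$ to $\Lambda_{j,j}$ equals $1$. If $K<k\le j$ and $y_k$ has norm at least $\frac12$ on $\Lambda_{k,j}$, then $y_{k-1}$ has norm at least $\frac12$ on $\Lambda_{k-1,j}$. Hence $y_K$ has norm at least $\frac12$ on each of the infinitely many disjoint sets $\Lambda_{K,j}$. This is impossible in $c_0$, so there is no continuous solution.

\emph{Failure of} (iii) \emph{and} (i). Fix an integer $n\ge2$ with $n\nu>2$. If $n$ does not divide $k$, put $F_k=E_{k+1}$ and $\Psi_{k+1}=\operatorname{Th}$. If $n$ divides $k$, put $F_k=\R$. This defines all the spaces, by downward recursion from the multiples of $n$.

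If $n$ divides $k$, then $E_{k+1}=\ell^\infty_N$ with $\log N\lesssim4^k$. Put $L=2\log(2N)$, $\e_k=1/L$, and
\[
\Psi_{k+1}(z)=\e_kH(s(z)),\qquad s(z)=\frac1L\log\Big(\frac1N\sum_{i=1}^N\cosh(Lz_i)\Big).
\]
Direct differentiation gives $\|Ds\|\le1$ and $\|D^2s\|\le L$. Also $s(0)=0$ and $s(z)\ge\|z\|-\frac12$. Thus these maps $\Psi_{k+1}$ are uniformly of class $C_b^2$, vanish at $0$, and equal $\e_k\gtrsim4^{-k}$ when $\|z\|\ge1$.

The zero sequence solves \eqref{back}, and we construct a second solution. Suppose that $y_k=\e_k$ for a multiple $k$ of $n$, and run \eqref{back} downwards. Put $\lambda=2^{\nu(k-n)}$. Almost surely, if $k$ is large, Lemma \ref{lem:gain} gives
\[
\|G_{k-n+1}\otimes y_{k-n+1}\|\ge\lambda\min\big\{(\lambda/2)^{n-1}\e_k,\tfrac12\big\}\ge1,
\]
where the last step uses $n\nu>2$. So $y_{k-n}=\e_{k-n}$.

Let $(y_k^{(j)})_{k\le jn}$ be obtained by running \eqref{back} downwards from $y_{jn}^{(j)}=\e_{jn}$. Each $y_k^{(j)}$ is $\F_{1/(k+1)}$-measurable. By what we just proved, $y_k^{(j)}$ is almost surely eventually constant in $j$. The limits solve \eqref{back}, and $y_k=\e_k$ for all large multiples $k$ of $n$. We thus have two solutions on the same probability space. The $z$-component vanishes identically for one and is almost surely non-zero for the other.
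\end{proof}

The sufficiency of $\alpha=2$ is essentially known. Lyons' theory \cite{Ly} covers $\alpha>2$, and Davie \cite[Theorems 3.6 and 4.10]{Da} reached the endpoint in $\R^N$. The recursion \eqref{rec} and case (b) of Lemma \ref{lem:stab}, including the use of a logarithmic loss, are moment versions of his arguments. The gain for $d=1$ comes from cutting the integrals along squares that cover the graph of $W$, and not only along time intervals. Writing $\int a(W)\,dW$ as an integral against local time goes back to Bouleau and Yor \cite{BY}. Coordinatewise truncation as a substitute for smooth bump functions appears in \cite{BR}. That a single stochastic integral may fail to exist in a Banach space was observed by Yor \cite{Yo}.

In spaces of martingale type $2$, Lipschitz coefficients suffice by the work of Neidhardt, Dettweiler and Brze\'zniak; see \cite[Section 4]{NVW2}. Our next result connects this case with Theorem \ref{thm:main}. Put
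\[
\alpha(p)=1+\frac{3\kappa}2=\frac14+\frac3{2p},
\]
so that $\alpha(1)=\frac74$ and $\alpha(2)=1$.

\begin{theorem}\label{thm:type}
Let $d=1$, $1\le p<2$ and $1<\alpha\le2$.
\begin{enumerate}
\item[(i)] If $X$ has martingale type $p$ and $\alpha>\alpha(p)$, then \eqref{sde} is well posed for all $\alpha$-admissible $(b,f)$. The same is true for $\alpha=\alpha(p)$ if in addition $p=1$ or $X$ is a UMD space.
\item[(ii)] If $X$ contains the spaces $\ell^p_N$ uniformly and $\alpha<\alpha(p)$, then \eqref{sde} fails to be well posed for some $\alpha$-admissible $(b,f)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Since $\frac32\kappa<\frac1p$, we may decrease $\alpha$ and assume $\theta<\frac1p$. By Lemma \ref{lem:stab} only \eqref{alllevels} has to be verified. If $\theta>\frac32\kappa$ or $p=1$, it follows from \eqref{onelevel} and H\"older's inequality.

Let $X$ be UMD and $\theta=\frac32\kappa$. Let $\phi^k$ be the integrand of the sum of the blocks of level $k$. Put $\phi=\sum_k\phi^k$ and $\psi^k=\sum_{i\ge k}\phi^i$. Note that $\|\phi_r^k\|_2\lesssim\beta_k$ for $r\in I$. The It\^o isomorphism for adapted processes in UMD spaces \cite{NVW1} states that
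\[
\Big\|\int_I\phi\,dW\Big\|_2\eqsim\|\phi\|_{L^2(\Omega;\gamma(L^2(I),X))}.
\]
Here $\|\phi\|_\gamma^2=\E\|\sum_i\gamma_i\int\phi\,h_i\|^2$, where $(\gamma_i)$ is a standard Gaussian sequence and $(h_i)$ is an orthonormal basis of $L^2(I)$.

Fix a path of $W$. For each $k$, the non-null sets among
\[
S_{J,j}=\{r\in J:\ j2^{-k}\le W_r<(j+1)2^{-k}\},\qquad J\in\D_k,\ J\subseteq I,\ j\in\Z,
\]
form a finite partition of $I$, and $\phi^k$ is constant on each of them. Every set of level $k-1$ splits into at most four sets of level $k$. Take the associated orthonormal Haar system. It consists of the normalized indicators at level $l$ and, for $k>l$, of at most three functions of mean zero on each set of level $k-1$. The functions of generation $k$ annihilate $\phi^i$ for $i<k$. Since $X$ has type $p$ and $p\le2$, the Cauchy--Schwarz inequality gives
\[
\|\phi\|_\gamma^p\lesssim\sum_k\sum_{J\in\D_k}\sum_j\|\psi^k\|_{L^2(S_{J,j};X)}^p.
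\]

Let $t$ be the right endpoint of $J$. The weights $\omega_j=1+2^{k/2}|j2^{-k}-W_t|$ satisfy $\sum_j\omega_j^{-2p/(2-p)}\lesssim2^{k/2}$. So H\"older's inequality bounds the innermost sum by a multiple of
\[
2^{k\kappa p/2}\Big(\int_J\|\psi_r^k\|^2\big(1+2^{k/2}|W_t-W_r|\big)^2\,dr\Big)^{p/2}.
\]
The increment $W_t-W_r$ is independent of $\psi_r^k$. Taking norms in $L^{2/p}(\Omega)$, and using $1-\frac p2=\kappa p$, we arrive at
\[
\Big\|\int_I\phi\,dW\Big\|_2^p\lesssim|I|\sum_k\Big(2^{k\theta}\sum_{i\ge k}\beta_i\Big)^p\lesssim|I|\sum_k(2^{k\theta}\beta_k)^p.
\]
The last step is Young's convolution inequality. This proves \eqref{alllevels}.

(ii): Write $X=\R^3\oplus X_0$, with points $(t,w,v,z)$. The space $X_0$ still contains the $\ell_N^p$ uniformly, because the span of any four basis vectors of a copy of $\ell^p_{4N}$ meets $X_0$ non-trivially. Let $T_k:\ell^p(Q_k)\to X_0$ be uniform isomorphic embeddings. Let $\chi$ be smooth and supported in $(\frac12,2)$, with $\chi(1)=1$. Then
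\[
b=(1,0,0,0),\qquad f=\Big(0,1,0,\sum_kc_k\chi(2^kv)\,T_k\varphi_k(t,w)\Big)
\]
is $\alpha$-admissible. The process $(t,W_t,0,0)$ is a solution starting at $0$, and $(t,W_t,2^{-k},c_kT_kM_t^k)$ is a solution starting at $(0,0,2^{-k},0)$. Fix $t>0$. By Lemma \ref{lem:gain} with $r=p$, almost surely their distance at time $t$ is $\gtrsim2^{-k(1-\nu)}$ for all large $k$. By Fatou's lemma, \eqref{stable} fails for $\beta>1-\nu$.
\end{proof}

Let $X$ be a UMD space, and suppose that the supremum $p$ of its types is less than $2$. Type and martingale type agree in UMD spaces, and $X$ contains the $\ell^p_N$ uniformly by the Maurey--Pisier theorem \cite{MP}. So for $d=1$ the critical exponent for well-posedness in $X$ is exactly $\alpha(p)$.

The Haar argument above is modelled on the embedding $B_{p,p}^{\kappa}(0,1;X)\hookrightarrow\gamma(L^2(0,1),X)$ for spaces of type $p$, due to Kalton, van Neerven, Veraar and Weis \cite{KNVW}. That embedding, and L\^e's sewing lemma in spaces of martingale type $p$ \cite{Le}, use regularity in time alone. Applied directly to $Df(U)$, they call for $\theta$ of size $2\kappa$ rather than $\frac32\kappa$.

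In $L^p$ more can be said. Let $p_0=\frac18(1+\sqrt{97})\approx1.356$, the solution of $\alpha(p)=p$.

\begin{theorem}\label{thm:Lp}
Let $d=1$, $1<p<2$ and $1<\alpha\le2$, and let $X$ be an infinite-dimensional $L^p$-space. For $\alpha$-admissible $(b,f)$, every continuous solution of \eqref{sde} is a solution. Statements {\rm(i)} and {\rm(ii)} below are equivalent, and for $p\ge p_0$ all four are equivalent.
\begin{enumerate}
\item[(i)] Equation \eqref{sde} is well posed for all $\alpha$-admissible $(b,f)$.
\item[(ii)] $\alpha\ge\frac14+\frac3{2p}$.
\item[(iii)] For all $\alpha$-admissible $(b,f)$ and all $x$, equation \eqref{sde} has a solution on some filtered probability space.
\item[(iv)] For all $\alpha$-admissible $(b,f)$ and all $x$, any two solutions have the same law.
\end{enumerate}
\end{theorem}

\begin{proof}
The space $X$ is UMD and has martingale type $p$. It also has martingale cotype $2$, that is, $\sum\E\|d_i\|^2\lesssim\E\|\sum d_i\|^2$ for martingale differences; see \cite{HNVW}.

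Let $U$ be a continuous solution, $\sigma$ a bounded stopping time, and $0<h\le1$. Let $\sigma'$ be the minimum of $\sigma+h$ and the first time after $\sigma$ at which $\|U_t-U_\sigma\|=1$. On $[\sigma,\sigma']$, the process $N_t=U_t-U_\sigma-\int_\sigma^tb(U_r)\,dr$ is a bounded martingale. All expectations in this paragraph and the next are conditional on $\F_\sigma$. Starting at $\sigma$, consider the successive times at which $U$ has moved by $2^{-k}$, and let $n_k$ be their number in $(\sigma,\sigma']$. Martingale cotype and the boundedness of $b$ give $\E n_k\lesssim4^k$.

Let $\phi^k$ be the step process obtained by freezing $f(U)$ at $\sigma$ and at these times. Then $\phi^{k+1}-\phi^k$ is $O(2^{-k})$ and has at most $n_k+n_{k+1}+1$ steps. If these steps have lengths $\Delta_i$, martingale type gives
\[
\E\Big\|\int_\sigma^{\sigma'}(\phi^{k+1}-\phi^k)\,dW\Big\|^p\lesssim2^{-kp}\,\E\sum_i\Delta_i^{p/2}\lesssim4^{-k(p-1)}h^{p/2}.
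\]
Since $\phi^k\to f(U)$ uniformly, summation over $k$ gives $\E\|N_{\sigma'}\|\lesssim h^{1/2}$. By Doob's inequality there is $K$ such that, for small $h$, the probability that $U$ moves by $K\sqrt h$ during $[\sigma,\sigma+h]$ is at most $\frac12$. Iterating this at successive stopping times gives $\Pb(\|U_{s+h}-U_s\|>jK\sqrt h)\le2^{-j}$. By Kolmogorov's criterion, $U$ is a solution.

Theorem \ref{thm:type} gives (i)$\Leftrightarrow$(ii), and Lemma \ref{lem:stab} shows that (ii) implies (iii) and (iv). Now let $p\ge p_0$ and $\alpha<\alpha(p)$, so that $\alpha<p$. The space $X$ contains a complemented copy of $\ell^p$. If coefficients on this copy are composed with the projection, solutions starting at $0$ stay in the copy. We may therefore work in $\ell^p$. We use Lemma \ref{lem:rec} with the $\ell^p$-sum and with $E_k=\ell^p(Q_k;F_k)$, $(c\otimes y)(q)=c(q)y$. Then $\|c\otimes y\|=|c|_p\|y\|$. We use Lemma \ref{lem:gain} with $r=p$. Recall that $\|\cdot\|^p$ has a $(p-1)$-H\"older derivative on $\ell^p$.

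To disprove (iv), take $F_k=\R$ and $\Psi_k(z)=H(\|z\|^p)$. The zero sequence solves \eqref{back}. Almost surely, $y_k=1$ implies $y_{k-1}=1$ for all large $k$. The limiting argument in the proof of Theorem \ref{thm:main} gives a second solution, with a different law.

To disprove (iii), let $\Lambda_{k,j}=\prod_{i=k+1}^jQ_i$, and let $F_k$ be the $\ell^p$-space over the disjoint union of the $\Lambda_{k,j}$, $j\ge k$. Then $F_{k-1}=\R\oplus_pE_k$. Put
\[
\Psi_k(z)=\big(k^{-2},(1+\|z\|^p)^{-1/p}z\big).
\]
The second component is part of the radial projection of $(1,z)$ onto the unit sphere. So the $\Psi_k$ are uniformly of class $C_b^p$.

Suppose that \eqref{back} holds. As $\|y_k\|\ge(k+1)^{-2}$, almost surely there is $K$ such that $\|G_k\otimes y_k\|\ge1$ for $k>K$. For these $k$, the second component of $y_{k-1}$ contributes at least $\frac12$ to $\|y_{k-1}\|^p$. Let $m_{k,j}$ be the fraction of $\|y_k\|^p$ carried by $\bigcup_{i\ge j}\Lambda_{k,i}$. Then $m_{j,j}=1$, and $m_{k-1,j}\ge m_{k,j}/(1+2k^{-2p})$ for $K<k\le j$. So $m_{K,j}$ stays bounded away from $0$ as $j\to\infty$, which is impossible in $\ell^p$.
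\end{proof}

For $1<p<p_0$ we do not know the exact threshold for existence alone or for uniqueness alone in $L^p$. The construction stops working because $\|\cdot\|^p$ is no longer of class $C^\alpha$. We also do not know whether the UMD assumption is needed at the endpoint of Theorem \ref{thm:type}(i).

\medskip
Since Theorem \ref{thm:main} applies to $\ell^\infty$-spaces, it can be used on all equations in $\R^N$ at the same time. Let $d=1$. Then $\WW_I=\frac12(W_I^2-|I|)$, so $\Gamma_I(y)$ makes sense for each individual Brownian path and each function $y$. Following Davie \cite{Da}, with a power bound on the remainder, we call a continuous $y:[0,1]\to\R^N$ a \emph{pathwise solution} if there are $C,\e>0$ such that $|\Gamma_I(y)|\le C|I|^{1+\e}$ for all dyadic $I\subseteq[0,1]$. No adaptedness is required.

For multidimensional Brownian motion, Davie showed that almost sure uniqueness for all vector fields at once holds in the class $C^2$, and can fail in $C^\alpha$ for every $\alpha<2$ \cite[Theorems 4.8 and 4.10]{Da}. For real Brownian motion the threshold is lower.

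\begin{theorem}\label{thm:path}
Let $d=1$, $X=\R^N$ and $1<\alpha\le2$.
\begin{enumerate}
\item[(i)] If $\alpha\ge\frac74$, then almost every Brownian path has this property: for all $\alpha$-admissible $(b,f)$ and all $x$, there is exactly one pathwise solution starting at $x$.
\item[(ii)] If $\alpha<\frac74$ and $N\ge4$, then for almost every Brownian path there is an $\alpha$-admissible pair $(b,f)$, depending on the path, with two pathwise solutions starting at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): We may take $\alpha=\frac74$ and consider only pairs $(b,f)$ whose norms are bounded by a fixed integer. Let $\Xi$ be the set of all $\iota=(b,f,x,e)$ with such a pair, $x\in\R^N$ and $e$ in the unit ball of $\R^N$. On $\ell^\infty(\Xi;\R^N)$ define
\[
\mathbf b(u)(\iota)=b(x+u(\iota)),\qquad\mathbf f(u)(\iota)=f(x+u(\iota)).
\]
This pair is $\alpha$-admissible, and its Milstein approximations are computed coordinatewise. Let $\mathbf U$ be its solution starting at $0$. By Lemma \ref{lem:apriori} and the Borel--Cantelli lemma, almost surely $x+\mathbf U(\iota)$ is a pathwise solution for every $\iota$. This proves existence.

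For uniqueness we use the telescoping argument of Davie and Shaposhnikov \cite{Da,Sh}. Let $\Phi_{s,t}^n$ be the map on $\R^N$ given by the Milstein approximation of level $n$ from time $s$ to time $t$. Take $\eta$ and $C$ from Lemma \ref{lem:stab} for $(\mathbf b,\mathbf f)$. Fix an integer $L\ge2/\eta$ and a rational $\e\in(0,\theta/4)$, and put $r_n=2^{-n(1+2\e)}$.

By Lemma \ref{lem:apriori} for $(\mathbf b,\mathbf f)$ and the Borel--Cantelli lemma, almost surely for all large $n$ we have $|\Phi_{u,v}^{Ln}(x)-\Phi_{u,v}^n(x)|\le r_n$ for all $[u,v]\in\D_n$ in $[0,1]$ and all $b,f,x$. Next put
\[
\omega_{v,t}^n=\sup\big\{|\Phi_{v,t}^{Ln}(x)-\Phi_{v,t}^{Ln}(x')|:\ b,f,\ |x-x'|\le2r_n\big\}.
\]
Apply \eqref{gron} at level $Ln$, starting at time $v$ from the two initial values $0$ and $\iota\mapsto2r_ne$. This gives $\E\,\omega_{v,t}^n\lesssim2^{-n(1+\e)}$ whenever $t-v\le T:=\e/(CL)$. Hence almost surely, for all dyadic $s<t\le\min\{s+T,1\}$, the sum of $\omega_{v,t}^n$ over $v\in2^{-n}\N\cap(s,t]$ tends to $0$.

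Fix a path for which this holds for all rational $\e$ as above, and let $y$ be a pathwise solution. For small $\e$ and large $n$ we have $|y_v-\Phi_{u,v}^{Ln}(y_u)|\le2r_n$ for all $[u,v]\in\D_n$ in $[0,1]$. Therefore
\[
y_t-\Phi_{s,t}^{Ln}(y_s)=\sum_{[u,v]\in\D_n,\,[u,v]\subseteq[s,t]}\Big(\Phi_{v,t}^{Ln}(y_v)-\Phi_{v,t}^{Ln}\big(\Phi_{u,v}^{Ln}(y_u)\big)\Big)\longrightarrow0.
\]
Thus $y_s$ determines $y_t$, and uniqueness follows in finitely many steps.

(ii): It suffices to treat $N=4$. As in Lemma \ref{lem:rec}, the process $(t,W_t,(c_kM_t^k)_k)$ is a solution in $\R^2\oplus\ell^1$ for the $\alpha$-admissible pair $(1,0,0)$, $(0,1,(c_k\varphi_k)_k)$. Fix a path for which its remainders $\Gamma_I$ are $O(|I|^{1+\theta/4})$, and for which $|G_k|_1\ge1$ for all $k\ge K$, for some $K$. Almost every path is of this kind, by Lemmas \ref{lem:apriori} and \ref{lem:gain}.

Let $\sigma_k\in\{-1,1\}^{Q_k}$ be the vector of signs of $M_{1/k}^k$. Write the points of $\R^4$ as $(t,w,y^0,y^1)$, let $e_0,e_1$ be the unit vectors of the $y$-plane, and read the indices of $y$ and $e$ modulo $2$. Put $b=(1,0,0)$ and
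\[
f=\Big(0,1,\sum_{k\ge K}c_k\lb\sigma_k,\varphi_k(t,w)\rb\,H(2^{k+1}y^{k+1})\,e_k\Big).
\]
This pair is $\alpha$-admissible, and $(t,W_t,0)$ is a pathwise solution. Now put $y_t=\sum_{k\ge K}c_k\lb\sigma_k,M_t^k\rb e_k$. For $k\ge K$ and $\frac1{k+1}\le t\le\frac1k$ we have $2^{k+1}y_t^{k+1}\ge|G_{k+1}|_1\ge1$, so $H$ is locally equal to $1$ at this argument. Hence the remainders of $(t,W_t,y_t)$ are the images of those of the $\ell^1$-valued solution under one bounded linear map. It is therefore a second pathwise solution.
\end{proof}

The question behind these results is the one raised at the end of \cite{NV}. There the failure of Lipschitz maps to act on $\gamma(L^2(0,T),X)$ is related to equations with multiplicative noise. That obstruction concerns arbitrary stochastically integrable functions. A solution driven by one Brownian motion is much more special, since it follows the graph of $W$ up to an error of order $\delta$ over times of length $\delta$. Theorem \ref{thm:main} shows that, for this reason, three quarters of a derivative beyond the Lipschitz condition compensate for any geometry of $X$, and that no smaller amount does.

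\end{document}
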